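# Nonlinear screening and sparse triangular transport for non-Gaussian random fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse triangular transport maps are useful in high dimension only if the Knothe–Rosenblatt (KR) rearrangement is close to such a map. We prove that it is for non-Gaussian lattice fields with a local, uniformly elliptic energy of order greater than $D/2$, observed at $d$ scattered sites in $D$ space dimensions. The interactions may be strong, the mesh and the correlation length are arbitrary, and the energy needs only two derivatives. First, in a coarse-to-fine ordering, each KR component depends exponentially weakly on distant sites. Hence $O(\log^D(d/\varepsilon))$ inputs per component give total Kullback–Leibler error $\varepsilon$, as in the Gaussian theory. Second, the same accuracy is reached by downward-closed expansions with $(d/\varepsilon)^{O((\log\log(d/\varepsilon))^D)}$ terms. Third, a map of this accuracy can be learned with a number of samples and operations of the same almost polynomial order.

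## 1 Introduction

Many high-dimensional densities $\pi$ describe a spatial field at a large number $d$ of locations. Simulation and inference require this density and its conditionals, often starting from a collection of independent realizations.

One way to represent $\pi$ is through a monotone triangular map that sends it to a Gaussian. Baptista, Marzouk and Zahm [3] expand each component of such a map over a downward-closed set of tensor-product features. They point out that the approach depends on the exact map having a sparse expansion, and they observe numerically that the learned components involve mainly nearby variables. They propose, as a direction for research, combining approximation theory with finite-sample guarantees for a broad class of targets.

Random fields fall outside the existing theory. Exact conditional independence [17] leaves some components with order $d^{1-1/D}$ inputs on a $D$-dimensional grid, and it is lost when unobserved sites are integrated out. Dimension-independent approximation rates [21] require variables of decaying importance. Minimax rates over smoothness classes [20] require exponentially many samples. For Gaussian fields the difficulty is resolved by the *screening effect*: in a coarse-to-fine ordering, nearby values make distant ones almost irrelevant [18, 16, 15]. Scalable non-Gaussian methods adopt the same sparsity pattern as a modeling assumption [13, 11].

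We establish three results. Theorem 1 proves the screening effect for nonlinear KR maps, uniformly in the mesh and the correlation length. Theorem 2 shows that the components also have short expansions. This does not follow from screening, since a tensor grid on the retained inputs has $\exp(C\log^{D+1}(d/\varepsilon))$ points. Theorem 3 turns these expansions into an estimator. All errors refer to the full joint law, so the learned map generates samples that are accurate in total variation.

The proofs are collected after the references, in sections SM.1–SM.4.

## 2 Transport maps for random fields

Let $\eta$ be the standard normal density on $\mathbb R^d$ and $\Phi$ the univariate normal distribution function. A map $S$ is *monotone triangular* if each $S^k$ is a measurable function of $x_{1:k}$ and $x_k\mapsto S^k(x_{1:k})$ is an increasing, locally absolutely continuous bijection of $\mathbb R$. Its pullback density is $S^\sharp\eta=\prod_k q_k$, where $q_k(x_k|x_{<k})=\partial_k(\Phi\circ S^k)$. The KR rearrangement $S_{\rm KR}$ is the map for which $q_k$ equals the conditional $\pi_k(x_k|x_{<k})$ of $\pi$. By the chain rule,

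$$
\mathrm{KL}(\pi\,\|\,S^\sharp\eta)=\sum_{k=1}^d\mathbb E\,\mathrm{KL}\big(\pi_k(\cdot|X_{<k})\,\|\,q_k(\cdot|X_{<k})\big).\tag{1}
$$

The error for the conditional law of the last variables given the first is a partial sum of (1). Our bounds therefore cover conditional density estimation as well.

**Random fields.** Fix integers $D\ge1$ and $s>D/2$, and a number $\kappa\ge1$. Throughout, $c$, $C$ and $C_0$ denote positive constants that depend only on $(D,s,\kappa)$. Lattice distances use the maximum norm.

Let $\Omega\subset\mathbb Z^D$ be any finite set, and let $\lambda\in\{1,2,\dots,\infty\}$ be a correlation length. Functions on $\Omega$ are extended by zero. With $\nabla^\beta$ denoting forward differences of total order $|\beta|$, set

$$
\mathcal Du(z)=\big(\lambda^{|\beta|-s}\nabla^\beta u(z+a)\big)_{|\beta|\le s,\ |a|\le s},\qquad \|u\|_E^2=\sum_{z\in\mathbb Z^D}\|\mathcal Du(z)\|_2^2 .
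$$

We assume that the field $\phi\in\mathbb R^\Omega$ has density proportional to $e^{-V}$, where

$$
V(\phi)=\sum_zU_z(\mathcal D\phi(z)),\qquad U_z\in C^2,\quad \|\nabla^2U_z\|_{\rm op}\le\kappa,\tag{2}
$$

$$
\nabla^2V(\phi)[u,u]\ge\|u\|_E^2\qquad\text{for all }\phi,u\in\mathbb R^\Omega.\tag{3}
$$

The functions $U_z$ may vary arbitrarily from site to site, and $\kappa$ need not be close to one. Up to a rescaling of $\phi$, the class contains the following examples.

- For $D\le3$ and $s=2$, take $V=\sum_zg_z((\lambda^{-2}-\Delta)\phi(z))$ with $g_z''$ between two positive constants. Quadratic $g_z$ give lattice Matérn fields [14], and general $g_z$ give their analogues with non-Gaussian innovations. The case $\lambda=\infty$ is the massless membrane model.
- With $\lambda=1$ and $s$ large, one obtains every uniformly convex sum of finite-range interactions with bounded Hessians.

**Ordering.** We observe $X_k=\phi(p_k)$ at distinct sites $p_1,\dots,p_d\in\Omega$, and $\pi$ is the density of $X$. All other sites are integrated out, and there may be arbitrarily many of them. Put $Z_k=\Omega^c\cup\{p_1,\dots,p_{k-1}\}$. We assume that

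$$
\operatorname{dist}(p_k,Z_k)\ge\xi_k/\kappa,\qquad\text{where }\ \xi_k=\min\Big\{\lambda,\ \max_z\operatorname{dist}(z,Z_k)\Big\}.\tag{4}
$$

The maximin ordering of any quasi-uniform set of sites, as used in [15, 13], satisfies (4) for a suitable $\kappa$. When $\lambda=1$, every ordering of every set of sites does.

Finally, we assume that the data are roughly centered: $|\mathbb EX_k|\le\xi_1^{s-D/2}$. The standard deviations are at most of this order, and (2)–(3) are preserved by translations.

## 3 Nonlinear screening

Let $N_k(\rho)=\{j<k:|p_j-p_k|\le\rho\xi_k\}$. By (4), this set has at most $(2\kappa\rho+1)^D$ elements. Let $S_\rho$ be the triangular map whose $k$th conditional is the law of $X_k$ given $X_{N_k(\rho)}$. It minimizes (1) among maps with this sparsity pattern.

**Theorem 1.** *Assume (2)–(4).*

*(i) For all $j<k$ and all $x\in\mathbb R^k$,*
$$
|\partial_jS^k_{\rm KR}(x)|\le C\,e^{-c|p_j-p_k|/\xi_k}\;\partial_kS^k_{\rm KR}(x).
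$$

*(ii) For $\rho\ge C_0$, we have $\mathrm{KL}(\pi\,\|\,S_\rho^\sharp\eta)\le Cd\,e^{-c\rho}$.*

For a Gaussian field, $-\partial_jS^k_{\rm KR}/\partial_kS^k_{\rm KR}$ is a kriging weight. Part (i) bounds its nonlinear counterpart at every configuration. Part (ii) gives error $\varepsilon$ with $O(\log^D(d/\varepsilon))$ inputs per component.

**Remark 1.** The proof of (i) uses (3) only for $u$ vanishing at $p_1,\dots,p_{k-1}$. Suppose that we add terms $W_z(\phi(z))$ with $|W_z''|\le\kappa\lambda^{-2s}$, such as double wells, and that $e^{-V}$ stays integrable. By Lemma 1(b) below, the restricted form of (3) persists with constant $1/2$ once $\xi_k\le c\lambda$. Thus (i) also holds at the fine scales of such multimodal fields.

**Related work.** The closest results are those of Schäfer, Sullivan and Owhadi [16] and Schäfer, Katzfuss and Owhadi [15]. They obtain the same number of inputs for Gaussian fields by localizing Cholesky factors. Decay of correlations under convexity goes back to Helffer and Sjöstrand [10]; see [5] for recent uses in inference. Bounds in terms of the condition number do not suffice here, since it is of order $\xi_k^{2s}$ even after conditioning. We combine the Langevin coupling of Funaki and Spohn [7] with the exponential weights of Combes and Thomas [4], working in the energy norm.

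## 4 Sparse expansions and learning

We use hierarchical features of Haar type. Consider the tree of intervals with root $\mathbb R$, whose only child is an interval $[-a,a)$, and whose further descendants are obtained by bisection. A multi-index $\alpha=(I_1,\dots,I_k)$ of such intervals defines the feature $\psi_\alpha(x_{1:k})=\prod_j\mathbf 1_{I_j}(x_j)$. A set of multi-indices is *downward closed* if it is stable under replacing any $I_j$ by its parent. For $0<\varepsilon\le d/16$, write

$$
m(d,\varepsilon)=(d/\varepsilon)^{C(\log\log(d/\varepsilon))^D}.
$$

**Theorem 2.** *Under the assumptions of §2, there is a monotone triangular map $S$ with $\mathrm{KL}(\pi\,\|\,S^\sharp\eta)\le\varepsilon$ such that*
$$
\partial_k(\Phi\circ S^k)(x_{1:k})=\tau\,\omega_k(x_k)+\sum_{\alpha\in\Lambda_k}c_\alpha\psi_\alpha(x_{1:k}).
$$
*Here $\tau>0$, $\omega_k$ is a Laplace density, the sum is nonnegative, and $\Lambda_k$ is downward closed with $|\Lambda_k|\le m(d,\varepsilon)$. Each feature involves at most $C\log(d/\varepsilon)\,(\log\log(d/\varepsilon))^{D-1}$ variables.*

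The proof constructs a randomized procedure that approximately draws $X_k$ given $X_{<k}$. It usually reads a few digits of a few neighbors, and it occasionally calls itself on a surrounding shell. These calls form a subcritical branching process that does not depend on the data. Each call tree therefore defines a fixed partition of $\mathbb R^{k-1}$ into boxes, and averaging over small trees gives the expansion.

The partitions are known from the geometry, which suggests the following estimator for each component.

1. Use a first batch of samples to list the boxes of these partitions that contain data.
2. Use a second batch to regress the indicators $\mathbf 1\{X_k\in I\}$, for a grid of bins $I$, on the indicators of the listed boxes.
3. Clip the fitted values to $[0,1]$, normalize, and mix in a small multiple of $\omega_k$. Integrate in $x_k$ and apply $\Phi^{-1}$ to obtain $\widehat S^k$.

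**Theorem 3.** *Under the assumptions of §2, and given $m(d,\varepsilon)$ independent samples from $\pi$, this estimator satisfies*
$$
\mathbb E\,\mathrm{KL}(\pi\,\|\,\widehat S^\sharp\eta)\le\varepsilon.
$$
*It is fitted in $m(d,\varepsilon)^{O(1)}$ arithmetic operations. Besides the samples, it uses only the sites, the lengths $\xi_k$, and $(D,s,\kappa,\varepsilon)$.*

Polynomial dependence on $d/\varepsilon$ is unavoidable, already for independent Gaussians with unknown means.

**Related work.** Rates governed by the size of parent sets or cliques are known when $\pi$ itself is a sparse Bayesian network [9] or a Markov field [19]. Our $\pi$ is in general neither. The recursion is adapted from the sampler of Anand and Jerrum [1] for finite spins, and its mixture over precisions is a decomposition in the sense of Kalikow [12]. Local samplers are used for low-degree approximation in discrete models in [6]. In our setting the spins are unbounded, each cell hides arbitrarily many variables, and the mixing and Markov properties hold only approximately.

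## 5 Conclusion

For uniformly elliptic random fields, sparse triangular maps can be represented and learned at almost polynomial cost, with no Gaussian or weak-coupling assumption. Our expansions are for $\Phi\circ S^k$ and are monotone by construction. We have not shown that the soft-plus parameterization or the greedy selection rule of [3] attains the same bounds. We also leave open whether the $\log\log$ factors can be removed, and whether block averages give similar results for massless fields with $s\le D/2$.

## SM.1 Energy estimates

For an integer $1\le\ell\le\lambda$, call $\Gamma\subset\Omega$ an *$\ell$-net* if $\ell=\lambda$ or every site lies within $\ell$ of $\Gamma\cup\Omega^c$. For $h\ge1$, call $\Gamma$ *$h$-separated* if its points are at distance at least $h$ from each other and from $\Omega^c$.

The set $\{p_1,\dots,p_{k-1}\}$ is a $\xi_k$-net, and every set is a $\xi_1$-net. Since $\xi_k$ is nonincreasing, (4) shows that $\{p_1,\dots,p_k\}$ is $\max(1,\xi_k/\kappa)$-separated.

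The first lemma is a lattice form of standard inequalities from scattered data approximation.

**Lemma 1.** *Let $\Gamma$ be an $\ell$-net.*

*(a) Each $z_0\in\mathbb Z^D$ has a set of at most $s^D$ nodes in $\Gamma$, all within $C_0\ell$ of $z_0$, with the following property. For $z\in\mathbb Z^D$ and $t=1+|z-z_0|/\ell$, there are weights $a_p$ on the nodes such that*
$$
\sum_p|a_p|\le Ct^C,\qquad\Big|u(z)-\sum_pa_pu(p)\Big|\le Ct^C\ell^{s-D/2}\|u\|_E\quad\text{for all }u\in\mathbb R^\Omega.
$$

*(b) If $u\in\mathbb R^\Omega$ vanishes on $\Gamma$, then $\ell^{|\beta|-s}\|\nabla^\beta u\|_2\le C\|u\|_E$ for $|\beta|\le s$.*

*Proof.* By Plancherel's identity, $\|u\|_E^2$ is comparable to $\int(\lambda^{-1}+|\zeta|)^{2s}|\hat u(\zeta)|^2d\zeta$ over the frequency torus. If $\ell=\lambda$, then (b) holds by definition. In that case (a) holds with no nodes, by Cauchy–Schwarz and $2s>D$.

Suppose $\ell<\lambda$. The grid $\{0,\dots,s-1\}^D$ is unisolvent for polynomials of degree less than $s$ in each variable. By continuity, the inverse Vandermonde matrix stays bounded when each point moves by at most $1/K$, for some integer $K=K(D,s)$. Scale the grid by $K\ell$, translate it to $z_0$, and move each point to a nearest point of $\Gamma\cup\Omega^c$. Let $a_p$ be the Lagrange weights at $z$, so that $\sum|a_p|\le Ct^C$.

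The measure $\mu=\delta_z-\sum a_p\delta_p$ annihilates polynomials of degree less than $s$. Hence $|\hat\mu(\zeta)|\le Ct^C\min\{1,(\ell|\zeta|)^s\}$. Cauchy–Schwarz gives, for finitely supported $f$,

$$
|\mu(f)|\le Ct^C\ell^{s-D/2}\|\nabla^sf\|_2,\tag{5}
$$

where $\nabla^s$ collects the differences of order $s$. Dropping the points in $\Omega^c$, where $u=0$, proves (a).

For (b), take $z_0=z$ and a cube $Q$ of side $C\ell$ centered at $z$. Choose a polynomial $P$ of degree less than $s$ such that $\nabla^\beta(u-P)$ has mean zero on $Q$ for all $|\beta|<s$. Repeated use of the discrete Poincaré inequality gives
$$
\|\nabla^\beta(u-P)\|_{2,Q}\le C\ell^{s-|\beta|}\|\nabla^su\|_{2,Q}.
$$
Let $\chi$ be a smooth cutoff at scale $\ell$, supported well inside $Q$ and equal to one on the support of $\mu$. Then $u(z)=\mu(\chi(u-P))$. By (5) and the Leibniz rule, $u(z)^2\le C\ell^{2s-D}\|\nabla^su\|_{2,Q}^2$. Summing over $z$ proves (b) for $\beta=0$. The intermediate orders follow from Plancherel's identity. ∎

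**Lemma 2.** *Let $\Gamma$ be an $h$-separated $\ell$-net with $h\le\ell$, and let $e^{-V_\Gamma}$ be the density of $\phi_\Gamma$. Then, for $i,j\in\Gamma$,*
$$
|\partial_i\partial_jV_\Gamma|\le Ch^{D-2s}e^{-c|i-j|/\ell}.
$$

*Proof.* Let $\mathcal W=\{u\in\mathbb R^\Omega:u|_\Gamma=0\}$. Fix a smooth $\chi$ supported in $(-1,1)^D$ with $\chi(0)=1$, and put $b_i=\chi((\cdot-i)/h)$. Then $b_i\in\mathbb R^\Omega$, it vanishes on $\Gamma\setminus\{i\}$, and $\|b_i\|_E^2\le Ch^{D-2s}$. Write $\phi=\sum_iv_ib_i+w$ with $w\in\mathcal W$. Differentiation under the integral shows that $V_\Gamma\in C^2$ and

$$
\partial_iV_\Gamma(v)=\mathbb E[\nabla V(\phi)\cdot b_i\mid\phi_\Gamma=v].\tag{6}
$$

Run two Langevin diffusions for $V$ in the coordinates outside $\Gamma$, with the same noise. Start them from $\phi_0$ and $\phi_0+\delta b_j$, where $\phi_0|_\Gamma=v$. Their difference is $\delta(b_j+u_t)$, where $u_t\in\mathcal W$, $u_0=0$, and

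$$
\langle\dot u_t,g\rangle=-H_t[b_j+u_t,g]\qquad\text{for all }g\in\mathcal W.\tag{7}
$$

Here $H_t$ is the Hessian of $V$ averaged along the segment joining the two diffusions. By (2)–(3),
$$
H_t[f,g]=\sum_z\mathcal Df(z)^\top M_{t,z}\mathcal Dg(z),\qquad\|M_{t,z}\|_{\rm op}\le\kappa,\qquad H_t[f,f]\ge\|f\|_E^2.
$$

Let $e$ be a signed coordinate vector with $e\cdot(i-j)=|i-j|$, and set $F(z)=\exp(\gamma\,e\cdot(z-j)/\ell)$ with $0<\gamma\le1$. Multiplication by $F$ preserves $\mathcal W$. For a single difference,
$$
F^{-1}\nabla_a(Ff)=e^{\theta}\nabla_af+(e^\theta-1)f,\qquad|\theta|\le\gamma/\ell.
$$
Iterating this identity and using $\ell\le\lambda$ and Lemma 1(b), we obtain for $f\in\mathcal W$

$$
\|F^{\mp1}\mathcal D(F^{\pm1}f)-\mathcal Df\|_2\le C\gamma\sum_{|\beta|\le s}\ell^{|\beta|-s}\|\nabla^\beta f\|_2\le C\gamma\|f\|_E.\tag{8}
$$

We may therefore fix $\gamma=\gamma(D,s,\kappa)$ so that $H_t[F^{-1}f,Ff]\ge\frac12\|f\|_E^2$ on $\mathcal W$.

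Put $f_t=Fu_t$ and take $g=Ff_t$ in (7). Since $F\le C$ on the support of $\mathcal Db_j$,
$$
\tfrac12\tfrac{d}{dt}\|f_t\|_2^2\le-\tfrac12\|f_t\|_E^2+C\|b_j\|_E\|f_t\|_E.
$$
As $f_0=0$, it follows that $T^{-1}\int_0^T\|f_t\|_E^2\,dt\le C\|b_j\|_E^2$ for every $T$.

On the support of $\mathcal Db_i$ we have $F^{-1}\le Ce^{-\gamma|i-j|/\ell}$. Also, $H_t[b_i,b_j]=0$ unless $|i-j|\le Ch$. By (8),
$$
|H_t[b_i,b_j+u_t]|\le Ce^{-\gamma|i-j|/\ell}\|b_i\|_E\big(\|b_j\|_E+\|f_t\|_E\big).
$$
By strong convexity, the two diffusions converge in Wasserstein distance to the corresponding conditional laws. The function $\nabla V\cdot b_i$ is Lipschitz. So (6) identifies the difference quotient of $\partial_iV_\Gamma$ in $v_j$ with the long-time average of $\mathbb EH_t[b_i,b_j+u_t]$. The last two estimates give the claim. ∎

## SM.2 Stability of conditional laws and proof of Theorem 1

From now on we fix $k$ and write $\xi=\xi_k$, $\sigma=\xi^{s-D/2}$ and $y=X_{<k}$. "Nodes" are those given by Lemma 1(a) for the $\xi$-net $\{p_1,\dots,p_{k-1}\}$.

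By (3), the field is $1$-strongly log-concave for $\|\cdot\|_E$, and it remains so after conditioning on its values at any sites. We use the following consequence of the Bakry–Émery criterion and Herbst's argument [2, Chapter 5]: under any of these laws, a $\Theta$-Lipschitz function $G$ satisfies

$$
\mathbb E\,e^{t(G-\mathbb EG)}\le e^{t^2\Theta^2/2}\qquad\text{for all }t\in\mathbb R.\tag{9}
$$

**Lemma 3.** *Let $\Pi$ and $T$ be disjoint, with $\Pi\cup T$ an $h$-separated $\ell$-net and $h\le\min(\ell,\xi)$. Suppose that $\Pi$ contains every $p_i$, $i<k$, within $C_0\xi$ of $T$. Let $\nu_v$ be the density of $\phi_T$ given $\phi_\Pi=v$, and put*
$$
\Theta=C(\xi/h)^{2s}\sum_{i\in T}\sum_{j\in\Pi}e^{-c|i-j|/\ell}\,|v_j-v_j'|/\sigma.
$$
*Then $\mathrm{KL}(\nu_{v'}\|\nu_v)\le\Theta^2/2$. If $\Theta^2\le\theta<1$, then also*
$$
\int\big((1-\theta)\nu_{v'}-\nu_v\big)_+\le e^{-\theta^2/(8\Theta^2)}.
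$$

*Proof.* Let $G=\log(\nu_v/\nu_{v'})$. Lemma 2 gives
$$
|\partial_iG|\le Ch^{D-2s}\sum_je^{-c|i-j|/\ell}|v_j-v'_j|.
$$
If $u$ vanishes on $\Pi$, Lemma 1(a) gives $|u(i)|\le C\sigma\|u\|_E$ for $i\in T$. Hence $G(\phi_T)$ is $\Theta$-Lipschitz on $\{\phi_\Pi=v'\}$.

Under $\nu_{v'}$ we have $\mathbb Ee^G=1$, so (9) yields $-\mathbb EG\le\Theta^2/2$. This is the first claim. The integral in the second is at most $\mathbb P(G<-\theta)\le\mathbb P(G-\mathbb EG<-\theta/2)$, which is bounded by (9). ∎

**Resampling.** Let $\mathcal F\subset\mathcal F'$ be sigma-algebras generated by functions of $\phi_\Pi$, and let $\nu_{\mathcal F},\nu_{\mathcal F'}$ be the conditional densities of $\phi_T$. Take two copies $\phi,\phi'$ of the field that are conditionally independent given $\mathcal F$, and evaluate $\Theta$ at $v=\phi_\Pi$, $v'=\phi'_\Pi$. Conditionally on the information $\mathcal F'$ about $\phi$, the densities $\nu_v$ and $\nu_{v'}$ average to $\nu_{\mathcal F'}$ and $\nu_{\mathcal F}$. Jensen's inequality and Lemma 3 give, for $L\ge1$ and $0<\theta<1$,

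$$
\mathbb E\,\mathrm{KL}(\nu_{\mathcal F'}\|\nu_{\mathcal F})\le\tfrac12\mathbb E\,\Theta^2,\tag{10}
$$

$$
\mathbb E\int\big((1-\theta)\nu_{\mathcal F}-\nu_{\mathcal F'}\big)_+\le\mathbb P(\Theta>\theta/L)+e^{-L^2/8}.\tag{11}
$$

Suppose also that $\mathcal F$ determines the values at the nodes of $z_0$ to within $\sigma$. The linear predictors of Lemma 1(a) for $\phi(z)$ and $\phi'(z)$ then differ by at most $Ct^C\sigma$. The two prediction errors have the same mean and satisfy (9). Therefore

$$
\|\phi(z)-\phi'(z)\|_{L^q}\le C\sqrt q\,\big(1+|z-z_0|/\xi\big)^C\sigma\qquad(q\ge2).\tag{12}
$$

**Proof of Theorem 1.** Let $e^{-W}$ be the density of $X_{1:k}$, and let $h=\max(1,\xi/\kappa)$. By Lemma 1(a) and (3), the function $V-c\,\phi(p_k)^2/\sigma^2$ is convex when $y$ is held fixed. Marginals of log-concave functions are log-concave. Together with Lemma 2, this gives

$$
a:=c\sigma^{-2}\le\partial_k^2W\le C\sigma^{-2},\qquad|\partial_j\partial_kW|\le b:=C\sigma^{-2}e^{-c|p_j-p_k|/\xi}.\tag{13}
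$$

Consequently $\partial_kW(y+te_j,\,x+b|t|/a)\ge\partial_kW(y,x)$. Likelihood ratio order implies stochastic order, so changing $y_j$ by $t$ raises each conditional quantile by at most $b|t|/a$. By symmetry, it lowers each quantile by at most the same amount. The derivative of a quantile in $y_j$ is $-\partial_jS^k_{\rm KR}/\partial_kS^k_{\rm KR}$, which proves (i).

For (ii), take $T=\{p_k\}$, $\Pi=\{p_1,\dots,p_{k-1}\}$ and $\ell=\xi$. Let $\mathcal F$ be generated by $X_{N_k(\rho)}$, and $\mathcal F'$ by $y$. Put $t_j=|p_j-p_k|/\xi$. By (12) and the separation of the sites,
$$
\|\Theta\|_{L^2}\le C\sum_{j:\,t_j>\rho}(1+t_j)^Ce^{-ct_j}\le Ce^{-c\rho/2}.
$$
Insert this in (10) and sum over $k$ using (1). ∎

## SM.3 A mixture of kernels that read few digits

We now record field values in units of $\sigma$, and first bound their size. The set $\Omega$ contains a cube of radius $\xi_1-1$. If $\xi<\xi_1/3$, the concentric cube of radius $\xi_1/2$ is covered by the cubes of radius $\xi$ around $p_1,\dots,p_{k-1}$. Hence $\xi_1\le Cd\,\xi$ in all cases. Lemma 1(a) for the empty $\xi_1$-net, (9) and the centering assumption give

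$$
\mathbb EX_j^2\le Cd^{2s}\qquad\text{for all }j.\tag{14}
$$

Let $L\ge\max(L_0,\log d)$, where $L_0=L_0(D,s,\kappa)$ is large, and put $\tau=e^{-L}$. Let $R$ be the smallest power of two above $d^{s+1}e^L$. By (14), $\mathbb P(\max_j|X_j|\ge R)\le C\tau$.

**Proposition 4.** *There are at most $e^{CL}$ partitions of $\mathbb R^{k-1}$ into boxes, not depending on $V$, with the following property. There exist a collection $\mathcal B$ of at most $\exp(CL\log^DL)$ of their boxes, densities $q_B$ on $\mathbb R$, and weights $\mu_B\ge0$ with $\sum_B\mu_B\mathbf 1_B\le1$, such that*
$$
\mathbb E\,\Big\|\pi_k(\cdot|y)-\sum_{B\in\mathcal B}\mu_B\mathbf 1_B(y)\,q_B\Big\|_1\le C\tau.
$$
*Each $B\in\mathcal B$ constrains at most $CL\log^{D-1}L$ coordinates, each to a dyadic subinterval of $[-R,R)$ of length at least $e^{-CL}$.*

*Proof.* **Step 1: cells.** Put $h=\max(1,\lfloor\xi/L\rfloor)$, so that $\xi/h\le2L$. Extend $\{p_1,\dots,p_k\}$ to a maximal $h$-separated set $\Gamma$. Then $\Gamma$ is an $h$-net, and $\Gamma=\Omega$ if $h=1$.

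Tile $\mathbb Z^D$ by cubes of side $\xi$, called cells and indexed by $a\in\mathbb Z^D$. Let $w_a$ list the field values at the points of $\Gamma\setminus\{p_1,\dots,p_{k-1}\}$ in cell $a$. A cell carries at most $CL^D$ coordinates of $w$ and at most $C$ coordinates of $y$. The variable $X_k$ is a coordinate of some $w_{a_0}$.

Set $r=\lceil A\log L\rceil$, with a constant $A$ chosen below. Let $B_a$ and $\bar B_a$ be the sets of cells within $r$ and $2r$ cells of $a$, and let $\Sigma_a=\bar B_a\setminus B_a$ be the shell. Write $M=|\bar B_a|=(4r+1)^D$. We choose $L_0$ after $A$, so that $6M\le\sqrt L$ and $r>C_0+3s$. In particular, the exponents in the factors $L^C$ below do not depend on $A$.

**Step 2: the shell almost separates.** Let $\phi_{\rm out}$ list the values on $\Gamma$ outside $\bar B_a$. We claim that the conditional mutual information satisfies

$$
I\big(w_{B_a};\phi_{\rm out}\mid y_{\bar B_a},w_{\Sigma_a}\big)\le\tau^2.\tag{15}
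$$

If $h=1$ it vanishes, since each term of (2) involves sites within distance $3s$ of each other.

Otherwise $\xi/h\ge L$. Apply (10) with $T$ the sites of $w_{B_a}$, with $\Pi=\Gamma\setminus T$ and $\ell=h$. Let $\mathcal F$ be generated by $(y_{\bar B_a},w_{\Sigma_a})$, and $\mathcal F'$ by $\phi_\Pi$. On $\Pi$, the two copies differ only at distance at least $r\xi$ from $T$. By (12),
$$
\|\Theta\|_{L^2}\le L^Ce^{-cr\xi/(2h)}\le\tau,
$$
which proves (15).

**Step 3: a local decomposition.** Let $[\,\cdot\,]_j$ denote rounding down to a multiple of $2^{-rj}$, and put $J=\lceil L/\log L\rceil$. Fix a cell $a$ and a set of cells $P\not\ni a$. Define conditional densities of $w_a$ as follows:

- $K_0$ conditions on $w_{P\cap B_a}$ and $[y_{\bar B_a}]_1$.
- $K_j$, for $1\le j\le J$, conditions on $w_{P\cap B_a}$, $w_{\Sigma_a}$ and $[y_{\bar B_a}]_{j+1}$.

We bound $f_j=\int((1-L^{-j})K_{j-1}-K_j)_+$ by (11), with $T$ the sites of $w_a$ and $\theta=L^{-j}$.

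For $j=1$, let $\Pi$ consist of the sites of $y$, $w_{P\cap B_a}$ and $w_{\Sigma_a}$, and take $\ell=\xi$. At the sites of $\Pi$ in $B_a$, the two copies differ by at most $2^{-r}$. All other sites of $\Pi$ are at distance at least $r\xi$ from $T$. By (12) with $q=L$,
$$
(\mathbb E\,\Theta^L)^{1/L}\le L^C\big(2^{-r}+e^{-cr/2}\big)\le e^{-1}L^{-2}
$$
when $A$ is large. Markov's inequality gives $\mathbb Ef_1\le\tau+e^{-L^2/8}$.

For $j\ge2$, let $\Pi$ consist of the sites of $y_{\bar B_a}$, $w_{P\cap B_a}$ and $w_{\Sigma_a}$, and take $\ell=\xi_1$. The copies now differ on $\Pi$ by at most $2^{-rj}$. For large $A$ we get $\Theta\le L^C2^{-rj}\le L^{-j-1}$, and so $\mathbb Ef_j\le e^{-L^2/8}$.

The same estimate, with (10) and Pinsker's inequality, shows that replacing $[y_{\bar B_a}]_{J+1}$ by $y_{\bar B_a}$ changes $K_J$ by at most $\tau$ in expected $L^1$ norm. By (15) and the chain rule, conditioning further on the rest of $y$ and $w_P$ changes it by at most $2\tau$.

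Put $Q_0=K_0$. For $j\ge1$, let $Q_j$ be the normalized positive part of $K_j-(1-L^{-j})K_{j-1}$. That positive part has mass $L^{-j}+f_j$, so
$$
\|K_j-(1-L^{-j})K_{j-1}-L^{-j}Q_j\|_1\le2f_j.
$$
Define probabilities $\varpi_j=L^{-j}\prod_{j<i\le J}(1-L^{-i})$ for $0\le j\le J$. Iterating the last inequality yields

$$
\mathbb E\,\Big\|\operatorname{Law}(w_a\mid y,w_{P\cup\Sigma_a})-\sum_{j=0}^J\varpi_jQ_j\Big\|_1\le C\tau.\tag{16}
$$

Each $Q_j$ depends on $y$ only through $[y_{\bar B_a}]_{j+1}$, and $Q_0$ does not depend on $w_{\Sigma_a}$.

**Step 4: recursion.** Given $y$ and $w_P$, the procedure $\mathrm{Draw}(a,P)$ runs as follows.

1. Draw a fresh label $j$ with probabilities $(\varpi_j)$.
2. If $j\ge1$, visit the cells of $\Sigma_a\setminus P$ in a fixed order. Generate each by a recursive call, conditioned on $w_P$ and on the shell cells already generated in this step.
3. Return a sample from $Q_j$, and discard the generated shell values.

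The expected number of recursive calls made by one call is at most $2M/L\le1/2$. The procedure therefore terminates almost surely.

Let $\mathfrak e\le2$ be the supremum over $(a,P)$ of the expected $L^1$ distance between its output law and $\operatorname{Law}(w_a\mid y,w_P)$. The expectation is under the true law of $(y,w_P)$. If the recursive calls were exact, averaging (16) over the shell would bound this distance by $C\tau$.

Replace the exact calls by the actual ones, from last to first. At each replacement the input still has its true law, so the cost is at most $\mathfrak e$. There are at most $M$ calls, and they occur with probability at most $2/L$. Hence
$$
\mathfrak e\le C\tau+(2M/L)\,\mathfrak e,\qquad\text{and so}\qquad\mathfrak e\le2C\tau.
$$

The labeled call tree $\mathcal T$ of $\mathrm{Draw}(a_0,\emptyset)$ is determined by the labels alone. Taking the marginal of $X_k$, we obtain

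$$
\mathbb E\,\Big\|\pi_k(\cdot|y)-\sum_{\mathcal T}\mathbb P(\mathcal T)\,q_{\mathcal T}(\cdot|y)\Big\|_1\le C\tau.\tag{17}
$$

Here $q_{\mathcal T}$ depends on $y$ only through $[y_{\bar B_a}]_{j+1}$, as $(a,j)$ runs over the calls in $\mathcal T$. These roundings define a partition of $\mathbb R^{k-1}$ into boxes.

**Step 5: counting trees.** Call the sum of its labels the *weight* of a tree. A tree of weight $t$ has at most $1+Mt$ calls and is determined by its labels in depth-first order. There are thus at most $\binom{Mt+t}{t}\le(6M)^t$ such trees, each of probability at most $L^{-t}$.

Put $t_*=\lceil2L/\log L\rceil$. Since $6M\le\sqrt L$, the trees of weight above $t_*$ have total probability at most $\tau$. We discard them, and at most $e^{CL}$ trees remain.

**Step 6: counting boxes.** Fix a remaining tree. Let $j(p)$ be the finest rounding level at which it reads the coordinate $y_p$, with $j(p)=0$ if it does not read it. A call at $a$ with label $j\ge1$ contributes at most $CM(j+1)$ to $\sum_pj(p)$. Its children with label zero all read within $4r$ cells of $a$, so together they contribute at most $CM$. Therefore

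$$
\sum_pj(p)\le CM(1+t_*)\le CL\log^{D-1}L.\tag{18}
$$

Let $\mathcal E$ be the set of $y$ satisfying two conditions. First, $\max_p|y_p|<R$. Second, for each cell $a$ and each $y_p$ within $4r$ cells of it, the error in predicting $y_p$ from the nodes of the corner of $a$ lies within $L^C$ of its mean. There are at most $CMd$ such pairs, so (9) and Lemma 1(a) give $\mathbb P(\mathcal E^c)\le C\tau$.

On $\mathcal E$, fix the integer parts of $y$ at the nodes of a cell. Each coordinate within $4r$ cells then has at most $L^C$ possible integer parts. The nodes of the root cell have at most $(2R)^{s^D}$ possible integer parts. Traverse the tree from parents to children, and then specify the $r\,j(p)$ binary digits read after the point in each coordinate. The number of boxes meeting $\mathcal E$ is at most
$$
(2R)^{s^D}\big(L^C2^r\big)^{\sum_pj(p)}\le\exp(CL\log^DL).
$$

Keep only these boxes in (17), at an additional cost $C\tau$. Give each box the probability of its tree as weight, merging repeated boxes. The number of constrained coordinates is bounded by (18), and all side lengths are at least $2^{-r(J+1)}\ge e^{-CL}$. ∎

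## SM.4 Proofs of Theorems 2 and 3

We continue to work in units of $\sigma$. By (13), $\pi_k(\cdot|y)$ is unimodal and bounded by $C$. Its total variation as a function is thus at most $C$. Averaging it over bins of width $\theta$ therefore changes it by at most $C\theta$ in $L^1$.

Let $\omega_k(x)=e^{-|x|/d^s}/(2d^s)$.

**Lemma 5.** *Let $0<\theta\le1/(2d)$. Let $q$ be a conditional density, possibly depending on independent training data, with $\mathbb E\|\pi_k-q\|_1\le C\theta$. Then $\tilde q=(1-\theta)q+\theta\omega_k$ satisfies*
$$
\mathbb E\,\mathrm{KL}(\pi_k\|\tilde q)\le C\sqrt\theta\,\log(1/\theta).
$$

*Proof.* The inequality $\log t\le t-1$ implies $t\log t\le(t-1)_+(1+\log_+t)$. Apply this with $t=\pi_k/\tilde q$, and use Cauchy–Schwarz and $(\pi_k-\tilde q)_+\le\pi_k$:
$$
\mathbb E\,\mathrm{KL}(\pi_k\|\tilde q)\le\big(\mathbb E\|\pi_k-\tilde q\|_1\big)^{1/2}\Big(\mathbb E\Big[\Big(1+\log_+\frac{C}{\theta\,\omega_k(X_k)}\Big)^2\Big]\Big)^{1/2}.
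$$
The first factor is at most $C\sqrt\theta$. The second is at most $C\log(1/\theta)$, by (14). ∎

**Proof of Theorem 2.** Apply Proposition 4 with $L=C\log(d/\varepsilon)$. Let $u_R$ be the uniform density on $[-R,R)$. Let $\mathcal A$ be the Markov operator that averages over dyadic bins of $[-R,R)$ of width comparable to $\tau$, and sends the remaining mass to $u_R$. It contracts $L^1$, and $\mathbb E\|\mathcal A\pi_k-\pi_k\|_1\le C\tau$. Hence
$$
q(\cdot|y)=\Big(1-\sum_B\mu_B\mathbf 1_B(y)\Big)u_R+\sum_B\mu_B\mathbf 1_B(y)\,\mathcal Aq_B
$$
is a conditional density with $\mathbb E\|\pi_k-q\|_1\le C\tau$.

The density $(1-\tau)q+\tau\omega_k$ is positive and so defines a monotone component $S^k$. By Lemma 5, its contribution to (1) is at most $CLe^{-L/2}\le\varepsilon/d$.

The function $q$ is a combination of at most $(|\mathcal B|+1)e^{CL}$ features. Each constrains at most $CL\log^{D-1}L$ variables, to intervals of depth at most $CL$. Taking the downward closure multiplies the count by at most
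$$
(CL)^{CL\log^{D-1}L}\le\exp(CL\log^DL).
$$
Thus $|\Lambda_k|\le m(d,\varepsilon)$. ∎

**Proof of Theorem 3.** We use the following distribution-free bound [8, Theorem 11.3]. Suppose that the responses lie in $[0,1]$ and have regression function $g$. Let $\hat g$ be a least-squares fit to $n$ independent samples, over a linear space $\mathcal V$ of dimension at most $N$, clipped to $[0,1]$. Then

$$
\mathbb E(\hat g-g)^2\le C\,\frac{N(1+\log n)}{n}+8\inf_{f\in\mathcal V}\mathbb E(f-g)^2.\tag{19}
$$

Take $\theta=(\varepsilon/d)^C$ small enough that the bound in Lemma 5 is at most $\varepsilon/d$. Cover $[-d^s/\sqrt\theta,\,d^s/\sqrt\theta]$ by $b=\lceil2d^s\theta^{-3/2}\rceil$ bins of width $\theta$. By (14), they miss probability at most $C\theta$. Choose $L=C\log(d/\varepsilon)$ so that $\tau\le\theta^2/b$, and let $m_0=\exp(CL\log^DL)$ be the bound on $|\mathcal B|$ in Proposition 4.

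Let the first batch have size $n_1=\lceil m_0/\tau\rceil$. Let $\widehat{\mathcal B}$ consist of the occupied boxes in all the partitions, so that $|\widehat{\mathcal B}|\le n_1e^{CL}$. Since $p(1-p)^{n_1}\le1/n_1$ for $p\in[0,1]$,
$$
\mathbb E\sum_{B\in\mathcal B\setminus\widehat{\mathcal B}}\mathbb P(y\in B)\le m_0/n_1\le\tau.
$$

For a bin $I$, put
$$
g_I(y)=\mathbb P(X_k\in I\mid y),\qquad f_I(y)=\sum_{B\in\mathcal B\cap\widehat{\mathcal B}}\mu_B\mathbf 1_B(y)\int_Iq_B.
$$
Both functions take values in $[0,1]$. Proposition 4 therefore gives
$$
\sum_I\mathbb E(f_I-g_I)^2\le\sum_I\mathbb E|f_I-g_I|\le C\tau.
$$

Condition on the first batch and apply (19) to the span of $\{\mathbf 1_B:B\in\widehat{\mathcal B}\}$. A second batch of size $\exp(CL\log^DL)$, with $C$ large, yields $\sum_I\mathbb E(\hat g_I-g_I)^2\le C\tau$. By Cauchy–Schwarz,
$$
\sum_I\mathbb E|\hat g_I-g_I|\le C\sqrt{b\tau}\le C\theta.
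$$

The nonnegative function $\sum_I\hat g_I(y)\mathbf 1_I/\theta$ is thus within $C\theta$ of $\pi_k$ in expected $L^1$ norm. Normalizing it, or using $\omega_k$ where it vanishes identically, at most doubles this distance. Lemma 5 and (1) give $\mathbb E\,\mathrm{KL}(\pi\|\widehat S^\sharp\eta)\le\varepsilon$.

The same two batches serve for every $k$, and their total size is at most $m(d,\varepsilon)$. Enumerating the trees, listing the occupied boxes and solving the $db$ least-squares problems take $m(d,\varepsilon)^{O(1)}$ operations. None of these steps involves the unobserved sites. ∎
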